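# A sharp regularisation threshold for the noisy radial basis function method with Gaussians and multiquadrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radial basis function method of Banholzer, Fliege and Werner for noisy global optimisation is known to converge for surface splines. The proof does not extend to Gaussians and (inverse) multiquadrics. We show that for these basis functions convergence is decided by the regularisation parameters $\gamma_n$. We assume a convex domain, vanishing error bounds, and weights bounded above and away from zero. Let $D(\gamma)$ be the effective dimension of the native space at level $\gamma$, and let $N_n$ count the global search steps scheduled up to iteration $n$. Suppose that $\gamma_n$ decreases to zero and $N_n/n\to\theta\in(0,1)$. Then the method converges for all continuous objective functions, initial designs, admissible errors and remaining target values if and only if $\limsup N_n/D(\gamma_n)\ge1$. For Gaussians in $d$ variables, this means $\liminf \log(1/\gamma_n)/(n^{1/d}\log n)\le(d!\,\theta)^{1/d}/d$. For an arbitrary infinite set of global steps, some null sequence $\{\gamma_n\}$ gives convergence in this sense if and only if $\limsup N_n/(\log n)^d=\infty$.

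**Keywords** Global optimisation · Controlled noise · Radial basis functions · Regularisation · Effective dimension

**Mathematics Subject Classification** 90C26 · 65D12 · 41A46

## 1 Introduction

We study the problem

$$\min_{x\in\mathcal X}f(x),$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and $f$ is continuous and expensive to evaluate. In iteration $n$, an algorithm only knows values $\hat f^{(n)}(x_i)$ with

$$|f(x_i)-\hat f^{(n)}(x_i)|\le\epsilon_i^{(n)},\qquad i=1,\dots,n,\tag{1}$$

where the error bounds are positive and $\max_i\epsilon_i^{(n)}\to0$. This is the model of *vanishing iterative noise* of Banholzer, Fliege and Werner [2].

Their method modifies the radial basis function (RBF) method of Gutmann [5], replacing interpolation by least squares with a regularisation parameter $\gamma_n$. For surface splines, they show that the iterates are dense if $n\gamma_n\to0$ and infinitely many target values are sufficiently low [2, Theorem 5]. The argument needs a compactly supported function in the native space. As they point out, there is none for Gaussians and (inverse) multiquadrics, the other basis functions for which the method is formulated.

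The same obstacle is known for *Bayesian methods*. The density theorems of Vazquez and Bect [11] and Wilson [17] assume the no-empty-ball property, which the Gaussian kernel lacks [12]. Yarotsky [18] shows that expected improvement with this kernel and exact data can miss the minimum of a smooth function. Karvonen and Oates [6] argue on related grounds against analytic kernels in general. Positive results for the Gaussian kernel with regularisation include the regret bounds of Srinivas et al. [10] and of Wang et al. [13], who observe that their bounds deteriorate when the regularisation is too weak or too strong. Such bounds concern functions in the native space or drawn from the prior, and do not yield dense iterates.

In [2], regularisation is treated as a perturbation that should vanish quickly. We ask the opposite question: *can regularisation itself make the method converge, and how much of it is needed?* Our answer compares the number $N_n$ of global steps with an effective dimension $D(\gamma_n)$.

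1. If $\gamma_n$ decreases to zero and the frequency of global steps stays away from $0$ and $1$, then convergence in the worst case is equivalent to $\limsup N_n/D(\gamma_n)\ge1$ (Corollary 1). Thus $\gamma_n$ must not vanish too quickly.
2. The choice $\gamma_n=n^{-1-\delta}$ suggested in [2] gives convergence whenever global steps have positive lower frequency. It can fail when $N_n=O(n^a)$ with $a<1$ (Corollary 2).
3. A set of global steps can be made sufficient by a suitable null sequence $\{\gamma_n\}$ exactly when $\limsup N_n/(\log n)^d=\infty$ (Corollary 3). For surface splines, any infinite set suffices.

Several tools are adapted from elsewhere. The determinant estimate in Lemma 6 follows the analysis of greedy algorithms by DeVore, Petrova and Wojtaszczyk [4], applied to kernels in [9], and is related to the counting arguments of Russo and Van Roy [7]. Sharply peaked polynomials, and the gaps caused by a zero of high order, are classical in potential theory [8]. The asymptotics of $D$ for multiquadrics are deduced from a theorem of Bandtlow and Nivoche [1].

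Section 2 recalls the method, and Sect. 3 collects the approximation properties that we need. Section 4 states and proves the convergence results, and Sect. 5 concludes. The asymptotics of $D$ are proved in the Appendix.

## 2 The RBF method for noisy objective functions

Let $\phi$ be one of the functions in Table 1 and let $m\ge m_\phi$. We use the word multiquadric for both of the last two rows.

**Table 1** Basis functions considered, with shape parameter $\zeta>0$

| Basis function | $\phi(r)$ | Specification | $m_\phi$ |
|---|---|---|---|
| Gaussian | $e^{-\zeta r^2}$ | | $0$ |
| Inverse multiquadric | $(r^2+\zeta^2)^\nu$ | $\nu<0$ | $0$ |
| Multiquadric | $(-1)^{\lceil\nu\rceil}(r^2+\zeta^2)^\nu$ | $\nu>0$, $\nu\notin\mathbb N$ | $\lceil\nu\rceil$ |

Let $\Pi_k$ denote the polynomials of total degree at most $k$, with $\Pi_{-1}=\{0\}$. Let $\Lambda$ be the space of finite sums $\lambda=\sum_i\lambda_i\delta_{y_i}$ that annihilate $\Pi_{m-1}$, normed by $\|\lambda\|^2=\sum_{i,j}\lambda_i\lambda_j\phi(|y_i-y_j|)$. The *native space* $\mathcal N$ consists of all $u:\mathbb R^d\to\mathbb R$ with

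$$\|u\|_\phi:=\sup\{|\lambda(u)|:\lambda\in\Lambda,\ \|\lambda\|\le1\}<\infty .$$

This is a Hilbert semi-norm with kernel $\Pi_{m-1}$. The space $\mathcal N$ contains the space $\mathcal A$ of functions

$$s=\sum_i\lambda_i\phi(|\cdot-y_i|)+p,\qquad\lambda\in\Lambda,\quad y_i\in\mathcal X,\quad p\in\Pi_{m-1},$$

and $\langle s,u\rangle_\phi=\lambda(u)$. Passing from $u$ to its RBF interpolant on a $\Pi_{m-1}$-unisolvent set does not increase the semi-norm, see [14, Chapters 10 and 13].

The method starts from a $\Pi_{m-1}$-unisolvent design $x_1,\dots,x_{n_0}$. We fix weights with $0<\underline w\le w_i\le\overline w$. Iteration $n\ge n_0$ proceeds as follows.

### Construction of response surface

Given $\gamma_n>0$, the surface $s_n\in\mathcal A$ minimises

$$\gamma_n\|s\|_\phi^2+\frac1n\sum_{i=1}^nw_i\big(s(x_i)-\hat f^{(n)}(x_i)\big)^2 .$$

By [2, Theorem 1], it has centres $x_1,\dots,x_n$ and is determined by

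$$s_n(x_i)+n\gamma_nw_i^{-1}\lambda_i=\hat f^{(n)}(x_i),\qquad i=1,\dots,n.\tag{2}$$

### Determination of next evaluation point

Put

$$Q_n(u)=\|u\|_\phi^2+\frac1{n\gamma_n}\sum_{i=1}^nw_iu(x_i)^2,\qquad\mu_n(y)=\min\{Q_n(u):u\in\mathcal A,\ u(y)=1\}.$$

For a target value $f_n^*$, the point $x_{n+1}$ minimises $\mu_n(y)[s_n(y)-f_n^*]^2$ over $\mathcal X$. If $f_n^*=-\infty$, it minimises $\mu_n$. By interpolation, $\mathcal A$ may be replaced with $\mathcal N$ in the definition of $\mu_n$, so that

$$v_n(y):=1/\mu_n(y)=\max\{u(y)^2:u\in\mathcal N,\ Q_n(u)\le1\}.\tag{3}$$

We write $\sigma_n^2=\max_{\mathcal X}v_n$. With $\|\cdot\|_\infty$ the maximum norm on $\mathcal X$, it follows that

$$\|u\|_\infty^2\le\sigma_n^2\,Q_n(u),\qquad u\in\mathcal N.\tag{4}$$

### Choice of target value

A value $f_n^*\in[-\infty,\min_{\mathcal X}s_n]$ is *admissible* if $f_n^*<s_n(x_i)$ for all $i\le n$. Fix $\tau>0$. We call iteration $n$ a *global step* if

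$$f_n^*<\min_{\mathcal X}s_n-\tau\Big(\max_{\mathcal X}s_n-\min_{\mathcal X}s_n\Big).$$

This includes $f_n^*=-\infty$. Since the weights are bounded, it also includes, for suitable $\tau$, all target values satisfying condition (44) of [2]. In a global step with finite target value, $s_n-f_n^*$ varies over $\mathcal X$ by at most the factor $A=1+1/\tau$. Every global step therefore satisfies

$$v_n(x_{n+1})\ge A^{-2}\sigma_n^2.\tag{5}$$

**Remark 1** We allow sample points to be revisited. However, (5) is the only property of global steps that we use. The results thus remain valid if these steps take a new point that is optimal up to a fixed factor.

The method returns a sample point $x^{(n)}$ minimising $\hat f^{(n)}(x_i)+\epsilon_i^{(n)}$. Since $f(x^{(n)})\le\min_i[f(x_i)+2\epsilon_i^{(n)}]$, density of the iterates implies $f(x^{(n)})\to\min f$, cf. [2, Theorem 2].

## 3 Approximation with analytic radial basis functions

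After a translation, $0$ is an interior point of $\mathcal X$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathcal X)$ with normalised Lebesgue measure, and $L=\log(1/\gamma)$. Positive constants $c$ and $C$ may change from line to line.

We use two standard facts on $P\in\Pi_k$, $k\ge1$.

- **(P1)** Given a ball $B\subset\mathbb R^d$ and a bounded set $Z\subset\mathbb C^d$, both $\sup_Z|P|$ and the sum of the moduli of the coefficients of $P$ are at most $C^k\|P\|_{L^2(B)}$. This follows by Legendre expansion on a cube in $B$.
- **(P2)** $\|P\|_\infty\le Ck^d\|P\|_2$. This follows from Markov's inequality on convex bodies [16].

By [14, Chapter 8], we have

$$\|\lambda\|^2=\int_{\mathbb R^d}|\hat\lambda(\omega)|^2S(\omega)\,d\omega,\qquad\hat\lambda(\omega)=\sum_j\lambda_je^{i\omega\cdot y_j},\quad\lambda\in\Lambda.\tag{6}$$

Here $S$ is a positive multiple of $e^{-|\omega|^2/4\zeta}$ for Gaussians, and of $|\omega|^{-\nu-d/2}K_{\nu+d/2}(\zeta|\omega|)$ for multiquadrics. In the latter case, $S$ behaves at infinity like $e^{-\zeta|\omega|}$ times a power of $|\omega|$. Near the origin, $S$ is bounded away from zero and $|\omega|^{2m}S$ is integrable.

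Let $\|u\|_{\mathcal N}^2=\|u\|_\phi^2+\|u\|_2^2$.

**Lemma 1** *Every $u\in\mathcal N$ satisfies $\min_{p\in\Pi_{m-1}}\|u-p\|_{\mathcal N}\le C\|u\|_\phi$, and the following holds.*

*(a) For Gaussians, $u$ is entire and $|u(z)|\le Ce^{C|z|^2}\|u\|_{\mathcal N}$. For multiquadrics, $u$ is holomorphic for $|\operatorname{Im}z|<\zeta/2$, and $|u(z)|\le C_\rho(1+|z|)^m\|u\|_{\mathcal N}$ for $|\operatorname{Im}z|\le\rho<\zeta/2$.*

*(b) For $k\ge1$, there is $P\in\Pi_k$ with $\|u-P\|_\infty\le E_k\|u\|_{\mathcal N}$, where $E_k=C^kk^{-k/2}$ for Gaussians and $E_k=Ce^{-ck}$ for multiquadrics. For Gaussians, such a bound holds on any fixed bounded subset of $\mathbb C^d$.*

*Proof* By (6) and the Riesz theorem, there is $g\in L^2(S\,d\omega)$ of norm at most $\|u\|_\phi$ with $\lambda(u)=\int\hat\lambda gS\,d\omega$ for $\lambda\in\Lambda$. Put

$$u_0(z)=\int\Big(e^{i\omega\cdot z}-\mathbf 1_{|\omega|\le1}\sum_{l<m}\frac{(i\omega\cdot z)^l}{l!}\Big)g(\omega)S(\omega)\,d\omega .$$

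By the Cauchy–Schwarz inequality, $u_0$ satisfies (a) with $\|u\|_\phi$ in place of $\|u\|_{\mathcal N}$. As $\Lambda$ annihilates $u-u_0$, this difference is a polynomial of degree less than $m$. Its coefficients are at most $C\|u-u_0\|_2\le C\|u\|_{\mathcal N}$. This proves the first claim and (a).

For Gaussians, (b) follows by Taylor expansion and Cauchy's estimates on $|z|=\sqrt k$. For multiquadrics, expand $u$ in tensor Chebyshev polynomials on a cube containing $\mathcal X$. By (a), the coefficients decay geometrically. ∎

For estimates in the opposite direction, let $\psi(x)=e^{-\zeta|x|^2}$. For Gaussians, let $T$ be the identity. For multiquadrics, let $T$ apply $t\mapsto\sin(ht)$ to each coordinate, where $h>0$ satisfies $h|x|\le1$ on $\mathcal X$. Then $T$ is a diffeomorphism near a cube containing $\mathcal X$. Define

$$\mathcal T_k=\{\psi\cdot(P\circ T):P\in\Pi_k\}.$$

**Lemma 2** *For $k\ge1$ and $u\in\mathcal T_k$, we have $\|u\|_\phi\le F_k\|u\|_2$, where $F_k=C^kk^{k/2}$ for Gaussians and $F_k=C^k$ for multiquadrics.*

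*Proof* By (P1), the moduli of the coefficients of $P$ sum to at most $C^k\|u\|_2$, so it suffices to bound the semi-norm for monomials. For Gaussians, the expansion

$$\phi(|x-y|)=\sum_\alpha\frac{(2\zeta)^{|\alpha|}}{\alpha!}\,x^\alpha\psi(x)\,y^\alpha\psi(y)$$

gives $\|x^\alpha\psi\|_\phi^2\le\alpha!/(2\zeta)^{|\alpha|}$.

For multiquadrics, (6) gives $\|u\|_\phi^2\le C\int|\hat u|^2/S$ for Schwartz functions, and $1/S(\omega)\le C_\varepsilon e^{(\zeta+2\varepsilon)|\omega|}$ for every $\varepsilon>0$. Hence, in the complexification of $\mathcal N$,

$$\|\psi e^{i\omega\cdot x}\|_\phi\le C_\varepsilon e^{(\zeta/2+\varepsilon)|\omega|}.\tag{7}$$

A monomial of degree at most $k$ in $T(x)$ is a combination of exponentials with $|\omega|\le hk$, and the moduli of its coefficients sum to at most one. ∎

By Lemma 1, $(\mathcal N,\|\cdot\|_{\mathcal N})$ is a Hilbert space that embeds injectively and compactly into $L^2(\mathcal X)$. It therefore has an orthogonal basis $\{e_i\}$ that is orthonormal in $L^2(\mathcal X)$, with $\|e_i\|_\phi\to\infty$. This is the analogue of the Demmler–Reinsch basis [3].

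**Definition 1** For $\gamma>0$, let $V_\gamma=\operatorname{span}\{e_i:\gamma\|e_i\|_\phi^2\le1\}$, and let $\pi_\gamma$ be the orthogonal projection onto $V_\gamma$. The *effective dimension* is $D(\gamma)=\dim V_\gamma$, and we put $\kappa(\gamma)=D(\gamma)^{1/d}$.

Thus $D(\gamma)$ is the largest dimension of a subspace on which $\gamma\|u\|_\phi^2\le\|u\|_2^2$. For $m=0$, it is the number of Mercer eigenvalues of the kernel that are at least $\gamma$.

**Lemma 3** *For small $\gamma$ and all $u\in\mathcal N$, we have $\|u-\pi_\gamma u\|_\infty\le CL^d\gamma^{1/2}\|u\|_\phi$.*

*Proof* The function $g=u-\pi_\gamma u$ satisfies $\|g\|_2\le\gamma^{1/2}\|u\|_\phi$ and $\|g\|_{\mathcal N}\le2\|u\|_\phi$. Choose $k=O(L)$ with $E_k\le\gamma^{1/2}$, approximate $g$ by Lemma 1(b), and apply (P2) to the approximating polynomial. ∎

The next result is proved in the Appendix. For $d=1$, eigenvalue asymptotics of this type go back to Widom [15].

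**Proposition 1** *As $\gamma\to0$, we have $D(\gamma)\sim(L/\log L)^d/d!$ for Gaussians. For multiquadrics, $D(\gamma)\sim c_\phi L^d$ with a constant $c_\phi\in(0,\infty)$, which also depends on $\mathcal X$.*

In particular,

$$\kappa(\gamma)=O(L),\qquad D(\gamma^b)/D(\gamma)\to b^d\quad(b>0).\tag{8}$$

Finally, let $\Gamma_r=[-r,r]^d$, and let $u^{[q]}$ be the Taylor polynomial of $u$ of degree $q$ at $0$.

**Lemma 4** *There are $C,r_0>0$ such that, for all $\gamma>0$, $r\le r_0$, $q\ge0$ and $u\in\mathcal N$,*

$$\max_{\Gamma_r}|u-u^{[q]}|\le e^{C(1+\kappa(\gamma))}(Cr)^{q+1}\big(\|u\|_\infty+\gamma^{1/2}\|u\|_\phi\big).$$

*Proof* Normalise the last bracket to one. By Cauchy's estimates, it suffices to show that $|u|\le e^{C(1+\kappa(\gamma))}$ on $Z=\{z\in\mathbb C^d:|z|\le\zeta/4\}$. For $\gamma$ bounded away from zero, this is Lemma 1(a).

For small $\gamma$, we have $\|u\|_{\mathcal N}\le\gamma^{-1/2}$. For multiquadrics, Lemma 1(a) again suffices, because $L=O(\kappa(\gamma))$. For Gaussians, Lemma 1(b) with $k=\lceil2\kappa(\gamma)\rceil$ gives $P\in\Pi_k$ with $|u-P|\le1$ on $\mathcal X\cup Z$. Then $|P|\le2$ on $\mathcal X$, and (P1) gives $|P|\le C^k$ on $Z$. ∎

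## 4 Convergence of method

### 4.1 Assumptions on the schedule

The assumptions on $\mathcal X$, $\phi$, the weights and the noise made in Sects. 1 and 2 remain in force.

A *schedule* consists of positive numbers $\gamma_n\to0$ and an infinite set $G\subset\mathbb N$. We write

$$N_n=|G\cap\{1,\dots,n\}|,\qquad\kappa_n=\kappa(\gamma_n).$$

A run of the method *follows* the schedule if it uses these parameters and every $n\in G$ with $n\ge n_0$ is a global step. The other target values need only be admissible.

**Definition 2** A schedule is *convergent* if $f(x^{(n)})\to\min_{\mathcal X}f$ in every run that follows it, for every continuous $f$, every initial design and all vanishing iterative noise.

### 4.2 Convergence results

Our two main theorems are proved in Sects. 4.3 and 4.4.

**Theorem 1** *Suppose that a schedule satisfies*

$$\log(n/N_n)=o(\kappa_n)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{N_n}{\max_{i\le n}D(\gamma_i)}\ge1.\tag{9}$$

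*Then the iterates of every run that follows it are dense in $\mathcal X$, whatever values are observed. In particular, the schedule is convergent.*

**Theorem 2** *Suppose that a schedule satisfies $\limsup N_n/n<1$, and that there is $\varepsilon\in(0,1)$ such that each sufficiently large $n\in G$ satisfies*

$$N_n\le(1-\varepsilon)D(\gamma_n)\qquad\text{or}\qquad\log(n/N_n)\ge\varepsilon\kappa_n.\tag{10}$$

*Let any positive error bounds be given. Then there are $f\in C^\infty(\mathbb R^d)$ with $\min_{\mathcal X}f=-1$, an initial design, and observations obeying (1), with the following property. The target values $f_n^*=-\infty$ for $n\in G$ and $f_n^*=\min_{\mathcal X}s_n$ for $n\notin G$ are admissible, and $f(x_n)=0$ for all $n$.*

For strategies that cycle between global and local search, the two theorems match exactly.

**Corollary 1** *Let $\gamma_n$ be nonincreasing with limit zero, and let $0<\liminf N_n/n\le\limsup N_n/n<1$. Then the schedule is convergent if and only if*

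$$\limsup_{n\to\infty}N_n/D(\gamma_n)\ge1 .$$

*If $N_n/n\to\theta$, this condition reads*

$$\liminf_{n\to\infty}\frac{\log(1/\gamma_n)}{n^{1/d}\log n}\le\frac{(d!\,\theta)^{1/d}}{d}\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log(1/\gamma_n)}{n^{1/d}}\le\Big(\frac\theta{c_\phi}\Big)^{1/d}$$

*for Gaussians and multiquadrics, respectively.*

*Proof* The sequence $\log(n/N_n)$ is eventually bounded and $\kappa_n\to\infty$, so the equivalence follows from Theorems 1 and 2. The explicit forms follow from Proposition 1. For Gaussians, note that $L/\log L$ is eventually increasing, and that it is asymptotic to $d\,t\,n^{1/d}$ when $L=t\,n^{1/d}\log n$. ∎

The Gaussian threshold depends neither on $\zeta$ nor on the shape or size of $\mathcal X$.

**Corollary 2** *Let $\gamma_n\to0$ with $\gamma_n\ge n^{-b}$ for some $b>0$ and all large $n$. The schedule is convergent if $\liminf N_n/n>0$. It is not convergent if $N_n=O(n^a)$ for some $a<1$.*

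*Proof* By (8), $\max_{i\le n}\kappa_i=O(\log n)$. Hence (9) holds in the first case, and the second alternative of (10) holds in the second. ∎

**Remark 2** Theorem 1 applies to each run separately. The parameters may therefore be computed from the data, for instance by the auxiliary problem (31) of [2], and then clipped to $[n^{-b},n^{-b'}]$ with $0<b'<b$.

The case $G=\mathbb N$, $f_n^*=-\infty$, $m=0$, $w_i=1$ and constant $n\gamma_n$ is maximum variance sampling in Gaussian process regression with a fixed positive noise variance. Its points are thus dense for the Gaussian kernel, although the no-empty-ball property fails.

**Corollary 3** *Let $G\subset\mathbb N$ be infinite. There is a null sequence $\{\gamma_n\}$ that makes the schedule convergent if and only if*

$$\limsup_{n\to\infty}N_n/(\log n)^d=\infty .$$

*Proof* If the condition holds, let $t_n$ increase to infinity so slowly that $\limsup N_n/(t_n\log n)^d=\infty$. By Proposition 1, there is a nonincreasing null sequence $\{\gamma_n\}$ with $\kappa_n\sim t_n\log n$. It satisfies (9).

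Conversely, let $N_n=O((\log n)^d)$. For large $n$, either $N_n\le D(\gamma_n)/2$, or $\kappa_n\le C\log n\le2C\log(n/N_n)$. Thus Theorem 2 applies. ∎

### 4.3 Proof of convergence

An unsampled ball has two effects. It keeps $\sigma_n^2$ exponentially larger than $\gamma_n$, on the scale $\kappa_n$, and it hides a fixed proportion of the effective dimension from the sample. Both follow from the next lemma.

**Lemma 5** *Let $B\subset\mathcal X$ be an open ball, and let $\|\cdot\|_{\mathcal Y}$ be the maximum norm on $\mathcal Y=\mathcal X\setminus B$. There are $c,\eta>0$ such that, for small $\gamma$ and $\kappa=\kappa(\gamma)$, the following holds.*

*(a) Some $p\in\mathcal N$ satisfies $\|p\|_\infty=1$ and $\gamma\|p\|_\phi^2+\|p\|_{\mathcal Y}^2\le e^{-c\kappa}$.*

*(b) There is a subspace $W\subset\mathcal N$ with $\dim W\le(1-\eta)D(\gamma)$ and*

$$\min_{g\in W}\|u-g\|_{\mathcal Y}\le e^{-c\kappa}\big(\|u\|_\infty+\gamma^{1/2}\|u\|_\phi\big),\qquad u\in\mathcal N.$$

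*Proof* Let $y_0$ be the centre of $B$, and let $H(t)=C-|t-T(y_0)|^2$ be positive on $T(\mathcal X)$. The function $H\circ T$ has its unique maximum on $\mathcal X$ at $y_0$. After rescaling $H$, we may assume that $H\circ T\ge1$ on a smaller ball $B'\subset B$ and $H\circ T\le e^{-\beta}$ on $\mathcal Y$, for some $\beta>0$.

By Lemma 2 and Proposition 1, there is $a>0$ such that $l=\lfloor a\kappa\rfloor$ satisfies $F_{3l}\le\gamma^{-1/4}$. For $\delta\in(0,1)$, put $q=\lfloor\delta l\rfloor$ and

$$U=\{\psi\cdot((H^lP)\circ T):P\in\Pi_q\}\subset\mathcal T_{3l}.$$

Applying (P1) to $P$ on a ball in $T(B')$ gives $\|p\|_{\mathcal Y}\le e^{-\beta l}C^q\|p\|_2$ for $p\in U$. For a small fixed $\delta$, we obtain

$$\|p\|_{\mathcal Y}\le e^{-\beta l/2}\|p\|_2,\qquad\|p\|_\phi\le\gamma^{-1/4}\|p\|_2,\qquad p\in U.$$

Moreover, $\dim U\ge2\eta D(\gamma)$ for some $\eta>0$. Since $\|p\|_2\le\|p\|_\infty$ and $\kappa=O(L)$, statement (a) follows.

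Lemma 3 gives $\|p-\pi_\gamma p\|_\infty\le CL^d\gamma^{1/4}\|p\|_2$ on $U$. Hence $\pi_\gamma$ is injective on $U$, and $\|p'\|_{\mathcal Y}\le e^{-c\kappa}\|p'\|_2$ for $p'\in\pi_\gamma U$. Let $W_\gamma$ be the $L^2$-orthogonal complement of $\pi_\gamma U$ in $V_\gamma$, so that $\dim W_\gamma\le(1-2\eta)D(\gamma)$.

For $u\in\mathcal N$, write $\pi_\gamma u=p'+g$ with $p'\in\pi_\gamma U$ and $g\in W_\gamma$. Then $\|p'\|_2\le\|u\|_\infty$, and so

$$\|u-g\|_{\mathcal Y}\le e^{-c\kappa}\|u\|_\infty+CL^d\gamma^{1/2}\|u\|_\phi .$$

Choose $b>1$ with $(1-2\eta)b^d<1-\eta$. By (8), the space $W=W_{\gamma^b}$ satisfies (b) with a smaller $c$. ∎

**Lemma 6** *Let $z_1,\dots,z_J\in\mathcal Y$, let $g_1,\dots,g_J$ be functions on $\mathcal Y$, and let $W$ be a space of functions of dimension at most $M\in\mathbb N_0$. Suppose that, for all $j$,*

$$g_j(z_j)=1,\qquad\|g_j\|_{\mathcal Y}\le A,\qquad\sum_{i<j}g_j(z_i)^2\le J\delta^2,\qquad\min_{g\in W}\|g_j-g\|_{\mathcal Y}\le\delta .$$

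*Then $(RA)^M(2R\delta)^{R-M}\ge1$ for every integer $R$ with $M<R\le J$.*

*Proof* A uniformly random $R$-element subset of $\{1,\dots,J\}$ contains a given pair with probability at most $R^2/J^2$. Hence some such subset $I$ satisfies

$$\sum_{i,j\in I,\ i<j}g_j(z_i)^2\le R^2\delta^2 .$$

In the matrix $(g_j(z_i))_{i,j\in I}$, replace the entries with $i<j$ by zero. The resulting matrix is triangular with determinant one, and its norm is at most $RA$. In the Frobenius norm, it is within $R\delta$ of the original matrix, and so within $2R\delta$ of a matrix of rank at most $M$. All but $M$ of its singular values are therefore at most $2R\delta$. The product of all of them is one. ∎

**Proof of Theorem 1** Assume that the iterates are not dense. As $\mathcal X$ is the closure of its interior, they avoid an open ball $B\subset\mathcal X$. Inserting the function from Lemma 5(a) into (4) gives

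$$\gamma_n/\sigma_n^2\le Ce^{-c\kappa_n}\qquad\text{for large }n.\tag{11}$$

Let $n_1<n_2<\dots$ be the elements of $G$, so that $N_{n_j}=j$. Put $k_j=\kappa_{n_j}$, which tends to infinity. For large $j$, let $z_j=x_{n_j+1}$, and let $g_j$ attain the minimum defining $\mu_{n_j}(z_j)$.

By (5), we have $Q_{n_j}(g_j)\le A^2/\sigma_{n_j}^2$. Thus (4) gives $\|g_j\|_\infty\le A$, and (11) gives

$$\gamma_{n_j}\|g_j\|_\phi^2+\frac{\underline w}{n_j}\sum_{i\le n_j}g_j(x_i)^2\le Ce^{-ck_j}.$$

The first condition in (9) says that $n_j=je^{o(k_j)}$. After decreasing $c$, there is therefore $j_0$ such that, for $j\ge j_0$,

$$\gamma_{n_j}^{1/2}\|g_j\|_\phi\le1,\qquad\sum_{j_0\le i<j}g_j(z_i)^2\le je^{-3ck_j}.\tag{12}$$

We now fix $c$, smaller than the constant in Lemma 5(b), and increase $j_0$ if necessary. Then the following holds.

$(*)$ *Let $I\subset\{j_0,\dots,J\}$ and $k\le\min_{j\in I}k_j$ satisfy $|I|\ge Je^{-ck}$. Then Lemma 6 applies to $(z_j,g_j)_{j\in I}$ with $\delta=e^{-ck}$ and a space $W$ of dimension at most $(1-\eta)\max_{j\in I}k_j^d$.*

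Indeed, the sums in (12) are at most $|I|\delta^2$. Let $\gamma=\min_{j\in I}\gamma_{n_j}$ and take $W$ from Lemma 5(b). Since $\|g_j\|_\infty+\gamma^{1/2}\|g_j\|_\phi\le A+1$, each $g_j$ is within $e^{-c\kappa(\gamma)}\le\delta$ of $W$.

We first show that few indices have small $k_j$. For an integer $k$, let

$$I_k=\{j_0\le j\le J:\ k\le k_j<k+1\},\qquad M=(k+1)^d .$$

If $|I_k|\ge2M+Je^{-ck}$, then $(*)$ with $R=2M$ gives $8AM^2e^{-ck}\ge1$. This is false for all $k$ above a bound independent of $J$. For every large fixed $K$, the number of $j\le J$ with $k_j<(\log J)^2$ is thus at most

$$j_0+|\{j:k_j<K\}|+2\big((\log J)^2+1\big)^{d+1}+J\sum_{k\ge K}e^{-ck}.$$

Letting first $J$ and then $K$ tend to infinity shows that this number is $o(J)$.

Consequently, $I=\{j_0\le j\le J:\ k_j\ge(\log J)^2\}$ has $R=J-o(J)$ elements. Apply $(*)$ with $k=(\log J)^2$ and $M=\dim W$. Either $R\le M$, or

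$$(R-M)\big(c(\log J)^2-\log(2J)\big)\le J\log(AJ).$$

In both cases $R\le M+o(J)$, and so

$$J-o(J)\le(1-\eta)\max_{j\le J}D(\gamma_{n_j}).$$

For $J=N_n$, this contradicts the second condition in (9). ∎

### 4.4 Proof of non-convergence

We use small errors to make the local steps fill one orthant of a small cube. The global steps then avoid the whole cube, and the minimum can be placed in another orthant.

**Lemma 7** *There is a finite $\Pi_{m-1}$-unisolvent set $\Xi\subset\mathcal X\setminus\{0\}$ with the following property. If the sample contains $\Xi$, then for each $y\in\mathcal X$ there are arbitrarily small data $\hat f^{(n)}(x_i)$ for which $y$ is the unique minimiser of $s_n$ on $\mathcal X$.*

*Proof* Let $\mathcal A'$ consist of the elements of $\mathcal A$ with centres in $\mathcal X\setminus\{0\}$. If $\langle s,u\rangle_\phi=0$ for all $s\in\mathcal A'$, then $u$ agrees on $\mathcal X\setminus\{0\}$ with an element of $\Pi_{m-1}$. By analyticity, it does so everywhere. Lemma 1 now shows that $\mathcal A'$ is dense in $\mathcal N$, and that convergence in $\mathcal N$ implies convergence in $C^2(\mathcal X)$. Also, $\bigcup_k\mathcal T_k\subset\mathcal N$ approximates every polynomial in $C^2(\mathcal X)$.

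We can therefore choose $a_0,a_1,\dots,a_d\in\mathcal A'$ as close as we wish in $C^2(\mathcal X)$ to $|x|^2/2$ and the $d$ coordinate functions. Let $\Xi$ be a finite unisolvent subset of $\mathcal X\setminus\{0\}$ containing their centres.

For $y\in\mathcal X$, the equation $\nabla a_0(y)+\sum_{i\ge1}t_i\nabla a_i(y)=0$ has a solution with $|t|\le2\max_{\mathcal X}|x|+2$. For sufficiently close approximations, $s=a_0+\sum_{i\ge1}t_ia_i$ is then strictly convex on $\mathcal X$, with minimiser $y$. Defining the data by (2) gives $s_n=s$. Multiplying them by a small positive number does not move the minimiser. ∎

Let $y_1,y_2,\dots$ list the dyadic points of $[0,1)^d$ without repetition, completing each dyadic grid before the next finer one.

**Lemma 8** *If $q\ge1$, $J\ge(2q+2)^d$ and $P\in\Pi_q$, then*

$$\max_{[-1,1]^d}|P|\le C^q\Big(\frac1J\sum_{j\le J}P(y_j)^2\Big)^{1/2}.$$

*Proof* The first $J$ points contain a full grid with $\ell\ge J^{1/d}/2\ge q+1$ nodes per coordinate. Put $a=\lfloor\ell/(q+1)\rfloor\ge\ell/(2q+2)$. This grid contains $a^d$ disjoint product grids, each with $q+1$ equispaced nodes per coordinate and spacing $a/\ell\ge1/(2q+2)$.

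By Lagrange's formula, the univariate Lebesgue constants on $[-1,1]$ are at most $(8q+8)^q/q!\le C^q$. Each product grid therefore has a point at which $|P|\ge C^{-dq}\max_{[-1,1]^d}|P|$. Since $a^d\ge J/(4q+4)^d$, the claim follows. ∎

We call $x_1,\dots,x_n$ an *$r$-clustered sample* if it consists of $\Xi$, of at most $N_n$ further points, and of a cluster $ry_1,\dots,ry_J$.

**Lemma 9** *Under the assumptions of Theorem 2, every sufficiently small $r>0$ satisfies*

$$\max_{\Gamma_r}v_n/\sigma_n^2\to0\qquad(n\to\infty,\ n\in G),$$

*uniformly over all $r$-clustered samples.*

*Proof* Let $n\in G$ be large, and write $D=D(\gamma_n)$. Since $\limsup N_n/n<1$, we have $J\ge\vartheta n$ for a fixed $\vartheta>0$.

*Step 1: a lower bound for $\sigma_n$.* Choose $b\in(0,1)$ with $b^d>1-\varepsilon/2$, and $\delta>0$ with $\delta^d<\varepsilon/4$. Put $q=\lfloor\delta\kappa_n\rfloor$. We look for $u\in V_{\gamma_n^b}$ with $u^{[q]}=0$. If the first alternative of (10) holds, we also require $u$ to vanish at all sample points outside the cluster.

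These are at most $(1-3\varepsilon/4)D+|\Xi|$ linear conditions, which by (8) is less than $D(\gamma_n^b)$. So there is such a $u$ with $\|u\|_\infty=1$, and it satisfies $\gamma_n\|u\|_\phi^2\le\gamma_n^{1-b}$. If $r$ is below a fixed bound, Lemma 4 gives

$$\max_{\Gamma_r}|u|\le2e^{C(1+\kappa_n)}(Cr)^{\delta\kappa_n}\le e^{-\kappa_n}.$$

Under the first alternative, the points outside the cluster contribute nothing to $\frac1n\sum_iu(x_i)^2$. Under the second, they contribute at most $(N_n+|\Xi|)/n\le Ce^{-\varepsilon\kappa_n}$. In both cases,

$$\gamma_nQ_n(u)\le\gamma_n^{1-b}+Ce^{-\varepsilon\kappa_n}.$$

By (4) and (8), there is a constant $c\in(0,1)$, independent of $r$ and fixed from now on, such that

$$\sigma_n^2\ge\gamma_ne^{2c\kappa_n}.\tag{13}$$

*Step 2: the effective dimension at level $2\sigma_n^2$.* We have $D(2\sigma_n^2)\le n$. Otherwise some nonzero $u\in V_{2\sigma_n^2}$ vanishes at all sample points, and

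$$Q_n(u)=\|u\|_\phi^2\le\|u\|_\infty^2/(2\sigma_n^2)$$

contradicts (4). Together with (13), this shows that

$$\kappa(2\sigma_n^2)\le t:=\min\{\kappa_n,n^{1/d}\}.$$

Note that $t\to\infty$.

*Step 3: an upper bound on $\Gamma_r$.* Let $u$ be any function with $Q_n(u)\le\sigma_n^{-2}$. Then $\|u\|_\infty\le1$ and $\sigma_n\|u\|_\phi\le1$. By (13),

$$\frac1J\sum_{j\le J}u(ry_j)^2\le\frac{\gamma_n}{\vartheta\underline w\,\sigma_n^2}\le Ce^{-2ct}.$$

Put $q=\lfloor\delta't\rfloor$, where $\delta'>0$ is so small that $(2q+2)^d\le\vartheta n$ and the factor $C^q$ in Lemma 8 is at most $e^{ct/2}$. This choice does not depend on $r$. For sufficiently small fixed $r$, Lemma 4 with $\gamma=2\sigma_n^2$ and Step 2 give

$$\max_{\Gamma_r}|u-u^{[q]}|\le3e^{C(1+t)}(Cr)^{\delta't}\le e^{-t}.$$

Applying Lemma 8 to $y\mapsto u^{[q]}(ry)$, we obtain

$$\max_{\Gamma_r}|u|\le e^{-t}+e^{ct/2}\big(Ce^{-ct}+e^{-t}\big)\le Ce^{-ct/2}.$$

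By (3), this means that $v_n\le Ce^{-ct}\sigma_n^2$ on $\Gamma_r$. ∎

**Proof of Theorem 2** Take $r$ as in Lemma 9, so small that $\Gamma_r\subset\mathcal X\setminus\Xi$. Choose $n_0>|\Xi|$ such that the ratio in Lemma 9 is less than $A^{-2}$ for all $n\in G$ with $n\ge n_0$. Let $f$ be smooth and supported in $(-r,0)^d$, with minimum $-1$. The initial design consists of $\Xi$ and the first $n_0-|\Xi|$ points $ry_j$.

We show by induction that the sample remains $r$-clustered, with all points outside the cluster lying outside $\Gamma_r$. In particular, $f$ then vanishes at every sample point.

If $n\in G$, we report the exact values. By (5) and Lemma 9, $x_{n+1}\notin\Gamma_r$.

If $n\notin G$, Lemma 7 provides data within the error bounds for which the next cluster point $ry_{J+1}$ is the unique minimiser of $s_n$. This point has not been sampled. Hence $f_n^*=\min_{\mathcal X}s_n$ is admissible, and $x_{n+1}=ry_{J+1}$. This completes the induction. ∎

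## 5 Conclusions

For Gaussians and multiquadrics, regularisation can take over the role that compactly supported functions play for surface splines. When $\gamma_n$ decreases to zero and global and local steps both have positive frequency, convergence is guaranteed exactly when the number of global steps keeps up with $D(\gamma_n)$ along a subsequence. Polynomially decaying parameters meet this requirement by a wide margin.

The positive results hold for arbitrary observations. The negative results use a particular initial design and worst-case iterative noise, which may be arbitrarily small. We have not determined the thresholds for exact or randomly perturbed data.

## A Appendix

We use the following result of Bandtlow and Nivoche [1, Theorem 1.1]. A domain $\Omega\subset\mathbb C^d$ is *strictly hyperconvex* if $\Omega=\{\varrho<0\}$ for a continuous plurisubharmonic exhaustion $\varrho:\Omega'\to(-\infty,1)$ of a bounded domain $\Omega'$.

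**Theorem 3** *Let $\Omega$ be strictly hyperconvex and let $K\subset\Omega$ be compact and non-pluripolar. Let $d_l$ be the Kolmogorov widths in $C(K)$ of the unit ball of $H^\infty(\Omega)$. Then*

$$\lim_{l\to\infty}l^{-1/d}\log(1/d_l)=2\pi\big(d!/\operatorname{cap}(K,\Omega)\big)^{1/d},$$

*where the relative capacity $\operatorname{cap}(K,\Omega)$ is positive and finite.*

**Proof of Proposition 1** *Gaussians.* If $E_k(1+\gamma^{-1/2})<1$, then by Lemma 1(b) no nonzero element of $V_\gamma$ is $L^2$-orthogonal to $\Pi_k$. Hence $D(\gamma)\le\dim\Pi_k$. If $\gamma F_k^2\le1$, then Lemma 2 gives $D(\gamma)\ge\dim\Pi_k$. For fixed $\varepsilon\in(0,1)$ and small $\gamma$, these two conditions hold for $k\sim(1+\varepsilon)L/\log L$ and $k\sim(1-\varepsilon)L/\log L$, respectively. The claim follows from $\dim\Pi_k\sim k^d/d!$.

*Multiquadrics.* We complexify all spaces. Let $R=\max_{\mathcal X}|x|$, fix a small $\varepsilon>0$, and put $\rho=\zeta/2-\varepsilon$. Choose $\beta>0$ so small that every nonzero $l$ in the lattice $\mathcal L=(2\pi/\beta)\mathbb Z^d$ satisfies $|l|>2R$ and $\varepsilon|l|^2\ge16$.

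Let $\mathcal B$ be the set of $\mathcal L$-periodic holomorphic functions on $\{|\operatorname{Im}z|<\rho\}$ that are bounded by one. Let $\Delta(t)$ be the least dimension of a subspace of $C(\mathcal X)$ that approximates every element of $\mathcal B$ to within $e^{-t}$.

The substitution $\xi_j=e^{i\beta z_j}$ identifies $\mathcal B$ with the unit ball of $H^\infty(\{\varrho<0\})$, where

$$\varrho(\xi)=(\beta\rho)^{-2}\sum_j(\log|\xi_j|)^2-1 .$$

This domain is strictly hyperconvex. The image of $\mathcal X$ contains an open piece of the unit torus and is therefore non-pluripolar. Theorem 3 gives $\Delta(t)\sim c_\varepsilon t^d$ with $0<c_\varepsilon<\infty$.

For an upper bound on $D(\gamma)$, let $u\in V_\gamma$ with $\|u\|_2=1$, and put

$$g(z)=\sum_{l\in\mathcal L}e^{-\varepsilon L(z+l)\cdot(z+l)}u(z+l).$$

By Lemma 1(a), $|g|\le C_\varepsilon e^{(1/2+\varepsilon\rho^2)L}$ for $|\operatorname{Im}z|<\rho$. By the choice of $\beta$, we also have $|g-e^{-\varepsilon L|x|^2}u|\le e^{-L}$ on $\mathcal X$ for large $L$. Put $t_+=(1/2+\varepsilon(\rho^2+R^2+1))L$. Approximating $g$ and multiplying by $e^{\varepsilon L|x|^2}$ shows that $u$ is within

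$$C_\varepsilon e^{-\varepsilon L}+e^{(\varepsilon R^2-1)L}<1$$

of a space of dimension $\Delta(t_+)$ that does not depend on $u$. No such $u$ is orthogonal to this space, and so $D(\gamma)\le\Delta(t_+)$.

For a lower bound, let $g\in\mathcal B$. Its Fourier coefficients satisfy $|a_\omega|\le e^{-\rho|\omega|}$ for $\omega\in\beta\mathbb Z^d$. Put

$$u=\psi\sum_{|\omega|\le L/\rho}a_\omega e^{i\omega\cdot x}.$$

For large $L$, we have $\|\psi g-u\|_\infty\le e^{-L/2}$, and (7) gives $\|u\|_\phi\le C_\varepsilon L^de^{2\varepsilon L/\rho}$. By Lemma 3, $g$ is within $e^{-t_-}$ of $\psi^{-1}V_\gamma$, where $t_-=(1/2-3\varepsilon/\rho)L$. Hence $\Delta(t_-)\le D(\gamma)$.

Altogether, with $C$ independent of $\varepsilon$,

$$c_\varepsilon\big(\tfrac12-C\varepsilon\big)^d\le\liminf_{\gamma\to0}\frac{D(\gamma)}{L^d}\le\limsup_{\gamma\to0}\frac{D(\gamma)}{L^d}\le c_\varepsilon\big(\tfrac12+C\varepsilon\big)^d .$$

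The two middle terms are thus positive and finite. Letting $\varepsilon\to0$ shows that their ratio is one. ∎
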